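# The Gain of the Convolutional Structure: Optimal Approximation and Learning Rates With and Without Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many parameters the convolutional structure saves. The targets are the translation-equivariant maps that apply one $r$-smooth function to every patch of length $p$ in a signal of length $d$. Put $N=\varepsilon^{-p/r}$. For uniform accuracy $\varepsilon$, the optimal size is $\sqrt N$ for convolutional ReLU networks, $\sqrt{dN}+dN^{1/3}$ for locally connected ones, $\sqrt{dN}+d$ for arbitrary sparse ones and, when $N\ge d^4$, $d\sqrt N$ for fully connected ones. In mean square, sparse and fully connected networks lose only an additive term. For max-pooled targets, empirical risk minimization is almost minimax optimal with all four structures once the sample size exceeds a power of $d$.

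## 1. Introduction

Convolutional networks differ from fully connected ones in two ways: their connections are local and their weights are shared. On a signal of length $d$, each restriction divides the number of parameters in a layer by about $d$. This count is the usual explanation of their efficiency. It does not show that a network without these restrictions needs more parameters for the same task.

Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ is a map

$$\Psi=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\dots\circ\sigma\circ\mathcal A_1,\qquad \mathcal A_\ell(v)=A_\ell v+b_\ell,\quad A_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}. \tag{1.1}$$

We compare four structures with $d_0=d_L=d$.

- A deep fully connected network (DFCN) has size $\sum_\ell d_\ell(d_{\ell-1}+1)$.
- A deep sparsely connected network (DSCN) may have any pattern of connections. Its size is the number of nonzero weights and biases.
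- A deep locally connected network (DLCN) has $J_\ell$ channels at each of the $d$ positions, with $J_0=J_L=1$, and
$$(\mathcal A_\ell v)_j=\sum_{|i-j|\le s}W^\ell_{j,i}v_i+b^\ell_j,\qquad W^\ell_{j,i}\in\mathbb R^{J_\ell\times J_{\ell-1}}.$$
Zero-padding sets $v_i=0$ for $i\notin\{1,\dots,d\}$. The size is $dn_0$, where $n_0=\sum_\ell J_\ell((2s+1)J_{\ell-1}+1)$.
- A deep convolutional neural network (DCNN) is a DLCN with $W^\ell_{j,i}=W^\ell_{j-i}$ and $b_j^\ell=b^\ell$. Its size is $n_0$.

Convolutional networks with zero-padding are universal [2], and rates are known for several variants [1, 4]. In particular, Lin [1] showed that one channel with max-pooling gives the rate $(L/\log L)^{-2r/d}$ for $r$-smooth functions, which is also the rate of DFCNs of fixed width [5]. Combining this with the translation-equivariance studied in [3], Lin argued that convolution is more powerful than full connection. Equal rates on a class without symmetry cannot measure that advantage. One needs the optimal rates of the competing structures on equivariant targets.

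This paper finds those rates. At high uniform accuracy, the optimal sizes of convolutional, locally connected and fully connected networks are in the ratio $1:\sqrt d:d$, up to logarithmic factors. The advantage of convolution is therefore real, and it is the square root of what the parameter count suggests. In mean square, the advantage over DSCNs and DFCNs reduces to an additive term.

## 2. Approximation Rates Analysis

Let $\mathbb I=[0,1]$ and $r=u+\mu$ with $u\in\mathbb N_0$ and $0<\mu\le1$. As in [1], $Lip^{(r,c_0)}_M$ denotes the set of $u$-times differentiable $g:\mathbb I^p\to[-M,M]$ whose partial derivatives of order $u$ are $\mu$-Hölder with constant $c_0$. For $x\in\mathbb I^d$, set $x_i=0$ for $i\le0$ and define

$$P_jx=(x_{j-p+1},\dots,x_j),\qquad F_g(x)=\big(g(P_jx)\big)_{j=1}^d .$$

Thus $F_g$ is a nonlinear filter of length $p$. We use the norms

$$\|F\|_\infty=\sup_{x\in\mathbb I^d}\max_j|F_j(x)|,\qquad \|F\|_2^2=\frac1d\sum_{j=1}^d\int_{\mathbb I^d}F_j(x)^2\,dx .$$

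Given a structure and a norm, let $n(\varepsilon)$ be the least $n$ such that every $F_g$ with $g\in Lip_M^{(r,c_0)}$ is within $\varepsilon$ of a network of that structure and of size at most $n$. The depth, widths and connections may depend on $g$, and the weights are arbitrary real numbers.

**Theorem 2.1.** *Let $p,s\in\mathbb N$ and $r,c_0,M>0$. There are $C,\varepsilon_0>0$, depending only on these quantities, with the following property. Let $d\ge p$, $0<\varepsilon\le\varepsilon_0$ and $N=\varepsilon^{-p/r}$. Then*

$$\frac{E}{C\sqrt{\log(dN)}}\le n(\varepsilon)\le CE\log^C(dN), \tag{2.1}$$

*where $E$ is given by the table.*

| structure | uniform norm | mean-square norm |
|---|---|---|
| DCNN | $\sqrt N$ | $\sqrt N$ |
| DLCN | $\sqrt{dN}+dN^{1/3}$ | $\sqrt{dN}+dN^{1/3}$ |
| DSCN | $\sqrt{dN}+d$ | $\sqrt N+d$ |
| DFCN | $d\sqrt N+d^2\quad(*)$ | $\sqrt N+d^2$ |

*For the entry $(*)$, the upper bound is asserted with $d\sqrt N+d^3$ in place of $E$. It matches the lower bound when $N\ge d^4$. All upper bounds are attained by architectures independent of $g$.*

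In terms of rates, $n$ parameters give uniform error $n^{-2r/p}$ for DCNNs, $(n/\sqrt d)^{-2r/p}$ for DLCNs and DSCNs, and $(n/d)^{-2r/p}$ for DFCNs. This holds up to logarithmic factors when $n$ is large compared with $d^3$.

The first row serves as a benchmark and is essentially known. Approximating a single copy of $g$ takes about $\sqrt N$ parameters [5]; see [6] for sharp bounds in width and depth. Petersen and Voigtlaender [7] showed that a convolutional network for an equivariant map costs about as much as an unshared network for *one* coordinate of the map.

The other rows concern *all* coordinates at once. The bounds that follow from the published results known to us come from using $d$ copies of a network for $g$. They are $d\sqrt N$ for DLCNs and DSCNs, and $d^2\sqrt N$ for DFCNs. The VC-dimension bound [8] for general networks gives only the lower bound $\sqrt N$. The separations in [9, 10, 11, 12] concern training algorithms and do not address this gap.

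Theorem 2.1 closes the gap and shows that the answer depends on the norm. For a single smooth function, the uniform and mean-square rates agree. Here a DFCN with $N\ge d^4$ matches a DCNN in mean square, but must be about $d$ times larger in the uniform norm. For Boolean circuits, many copies of a hard function can cost as little as one [13, 14]. The analogous statement for networks of optimal size is thus true in mean square and false in the uniform norm.

The theorem has three limitations. The entry $(*)$ is not determined for all $N<d^4$. The lower bounds concern the layered model (1.1), in which there are no free skip connections. Finally, the constructions use large weights of high precision, so they make no claim about training.

## 3. Learning Rates Analysis

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$. Write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the $L^2$ norm of the marginal distribution. Let $\mathcal M$ be the set of all $\rho$ for which

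$$f_\rho(x)=\max_{1\le j\le d}g(P_jx)\quad\text{for some }g\in Lip_M^{(r,c_0)} .$$

This is a one-dimensional form of the max-pooling model of [15]. The marginal distribution is arbitrary.

Given an architecture, let $\mathcal H$ be the set of functions $\max_j\Psi_j$ obtained by varying its parameters. Let

$$f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 ,$$

where, as in [1], a minimizer is assumed to exist. Denote truncation to $[-M,M]$ by $\pi_M$.

**Theorem 3.1.** *Let $d\ge p$ and $m\ge2$. Put $\tau=0,3,1,4$ for DCNNs, DLCNs, DSCNs and DFCNs, respectively. Each structure contains an architecture for which*

$$\sup_{\rho\in\mathcal M}\mathbb E\|\pi_Mf_D-f_\rho\|_\rho^2\le C\left(m^{-\frac{2r}{2r+p}}+\frac{d^\tau}{m}\right)\log^C(dm),$$

*where $C$ depends only on $p,s,r,c_0,M$. The DFCN can be taken rectangular, with width $d$ and depth $d+m^{p/(4r+2p)}/d$ up to logarithmic factors.*

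Using $d$ copies of a network for $g$ gives the rate $(d/m)^{2r/(2r+p)}$ for DLCNs and DSCNs, and $(d^2/m)^{2r/(2r+p)}$ for DFCNs. Theorem 3.1 removes the power of $d$ from the nonparametric term.

**Corollary 3.2.** *If $d^\tau\le m^{p/(2r+p)}$, then*

$$C^{-1}m^{-\frac{2r}{2r+p}}\le\inf_{\hat f}\sup_{\rho\in\mathcal M}\mathbb E\|\hat f-f_\rho\|_\rho^2\le\sup_{\rho\in\mathcal M}\mathbb E\|\pi_Mf_D-f_\rho\|_\rho^2\le Cm^{-\frac{2r}{2r+p}}\log^C(dm),$$

*where the infimum is over all estimators.*

So the saving in parameters does not become a saving in samples in this regime. The optimal unshared networks are larger but also shallower, and the product of size and depth is about $N$ for all four structures.

## 4. Proofs

The function $g$ is described by about $N$ bits, and each patch needs only a few of them. The upper bounds therefore reduce to answering $k$ requests to one table of $S$ bits.

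We spread the table over several hashed layouts, as in shared-memory simulations and batch codes [16, 17]. The main difficulty is continuity. For some inputs, many patches lie between grid cells and produce invalid requests, which must not disturb the valid ones. This resembles metastability in circuits [18], and Lemmas 4.2 and 4.5 deal with it. In mean square such inputs can be neglected, and Lemma 4.6 then lets all requests share one bit extraction.

In Lemmas 4.2–4.7, $\tilde O$ hides a fixed power of $\log(2kS)$. Afterwards it hides a fixed power of $\log(dN)$. We write $[K]=\{0,\dots,K-1\}$, identify integers with their binary digits, and put $\chi(t)=\min\{1,\sigma(t)\}$.

A value is carried through a layer by $t=\sigma(t)-\sigma(-t)$. We insert such a layer when composing networks, and all sizes below include the cost of carrying values. Inputs range over compact sets, so all intermediate values are bounded.

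The first lemma collects standard devices from bit extraction [8, 5, 19].

**Lemma 4.1.** *Networks can perform the following operations exactly.*

1. *With constant size: $|t|$, $\min$, $\max$, $\chi$, Boolean gates, and the product of a bit $e$ with $y\in[0,\Lambda]$.*
2. *With constant width and depth $O(w)$: the map $u\mapsto C_u$ on $[w]$, for any fixed reals $C_u$.*
3. *With constant width and depth $O(t)$: division with remainder of $Z\in[2^tq]$ by a fixed integer $q\geq1$, with the digits of the quotient produced one at a time. In particular, a network can return digit number $v$ of $Z\in[2^t]$, where $v$ is also an input.*
4. *With size $O(b^2)$, for $t\in[0,2^b)$ and fixed $\eta>0$: $\operatorname{dist}(t,\mathbb Z)$, and $b$ numbers in $\mathbb I$ that are the digits of $\lfloor t\rfloor$ whenever $\operatorname{dist}(t,\mathbb Z)\ge\eta$.*

**Proof.** The product in 1 is $\sigma(y-\Lambda(1-e))$, and the other operations there are immediate. For 2, accumulate $\sum_iC_i\sigma(1-|u-i|)$.

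For 3, let $i$ run from $t-1$ down to $0$, set $e_i=\chi(Z-2^iq+1)$, and replace $Z$ by $Z-2^iqe_i$. When $q=1$, digit number $v$ is $\sum_i\sigma(e_i-|v-i|)$.

For the digits in 4, do the same with $q=1$ and $e_i=\chi((t-2^i)/\eta)$. For the distance, replace $t$ by $|t-2^i|$ for $i=b-1,\dots,0$, and return $\min\{t,1-t\}$. ∎

Call a network *light* if it has depth $\tilde O(1)$ and $\tilde O(k)$ neurons and nonzero weights. Its size as a DFCN is then $\tilde O(k^2)$. For example, $\tilde O(k)$ parallel Boolean circuits of size $\tilde O(1)$ form a light network.

**Lemma 4.2.** *Let $t,t'=O(k)$. On any bounded set, a light network maps $(y_j,v_j)_{j\le t}$ and $(y'_i)_{i\le t'}$ exactly to $(V(y_i'))_{i\le t'}$, where*
$$V(y)=\min_{j\le t}\{v_j+|y-y_j|\}.$$

**Proof.** The function $V$ is 1-Lipschitz. Pair each $y_i'$ with a constant exceeding all possible values of $V(y'_i)$. Then all $t+t'$ pairs $(y,v)$ satisfy $v\ge V(y)$.

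Sort the keys $y$ with Batcher's network [20], which has $\tilde O(k)$ comparators and depth $\tilde O(1)$. A comparator with inputs $(y,v)$ and $(\bar y,\bar v)$ outputs the keys $y_-=\min\{y,\bar y\}$ and $y_+=\max\{y,\bar y\}$. Attach to them the values
$$v_\pm=\min\{v+|y_\pm-y|,\ \bar v+|y_\pm-\bar y|\}.$$
This preserves the inequality $v\ge V(y)$. Moreover, for each input pair there is an output pair with the same key and no larger value. Hence the sorted pairs $(z_i,u_i)$ satisfy $V(y)=\min_i\{u_i+|y-z_i|\}$, and so
$$V(z_i)=\min\Big\{z_i+\min_{j\le i}(u_j-z_j),\ -z_i+\min_{j\ge i}(u_j+z_j)\Big\}.$$
Prefix and suffix minima are light, by repeated doubling.

Now traverse the comparators backwards, having retained all intermediate keys. An input key $y$ of a comparator equals $y_-$ or $y_+$. Therefore $V(y)=\min_\pm\{V(y_\pm)+|y-y_\pm|\}$. This recovers $V$ at all the original keys. ∎

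After scaling the keys by $\Lambda$, Lemma 4.2 gives two light operations between $k$ requests and $K=O(k)$ locations.

*Reading.* Given $v_\alpha\in[0,\Lambda]$ for $\alpha\in[K]$, request $j$ obtains $\min_\alpha\{v_\alpha+\Lambda|\alpha_j-\alpha|\}$. This equals $v_{\alpha_j}$ if $\alpha_j\in[K]$, whatever the other requests are.

*Writing.* Given $v_j\ge0$ and $\phi_j\in\mathbb I$, each location $\alpha\in[K]$ obtains
$$\min_j\{v_j+\Lambda(1-\phi_j)+\Lambda|\alpha_j-\alpha|\}. \tag{4.1}$$
Suppose all data are integers and $v_j<\Lambda$. Then (4.1) is the least $v_j$ with $\phi_j=1$ and $\alpha_j=\alpha$, and it is at least $\Lambda$ if there is no such $j$.

From now on, $S=2^h$ with $h\ge1$, and $R=h+2$. By adding dummy requests, at the cost of a logarithmic factor, we assume $k\ge R$. Let $K$ be the least power of two with $K\ge2^{13}k$.

A *layout* is a map $(\alpha,\beta,\gamma):\{0,1\}^h\to[K]\times[K]\times[B]$. We call $\alpha(a)$ the row and $\beta(a)$ the column of the address $a$. An element of a set $A$ is *isolated* if it shares neither its row nor its column with another element of $A$. The next proof uses the recursion of Christiani, Pagh and Thorup [21].

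**Lemma 4.3.** *Let $B\le4S$ be a power of two. There are $R$ layouts with the following properties.*

1. *For every nonempty $A\subseteq\{0,1\}^h$ with $|A|\le k$, some layout isolates at least half of $A$.*
2. *If $kB\ge S$, then in each layout every fibre of $(\alpha,\gamma)$ has fewer than $R$ elements. If $k^2B\ge S$, the same holds for $(\alpha,\beta,\gamma)$.*
3. *A light network with inputs $a_1,\dots,a_k\in\mathbb I^h$ evaluates all layouts correctly at each $a_j$ that is Boolean.*

**Proof.** Regard the $R$ layouts as one map $H$ into the group $G=([K]^2\times[B])^R$ under digitwise addition modulo 2. We construct $H^l$ on $\{0,1\}^l$ with property 1, by induction on $l\le h$. Any $H^0$ will do.

Given $H^l$, with row maps $\alpha_1^l,\dots,\alpha_R^l$, choose independent uniformly random arrays $\Theta_{i,e}:[K]\to G$ and put
$$H^{l+1}(a,e)=\sum_{i=1}^R\Theta_{i,e}(\alpha_i^l(a)),\qquad e\in\{0,1\}. \tag{4.2}$$
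Take a nonempty set of at most $k$ strings, and a last digit $e$ that occurs in it. Apply property 1 to the prefixes of the strings ending in $e$. One of these strings uses an array entry that no other string of the set uses. Its value is therefore uniform and independent of the others. Removing this string and repeating shows that the values of $H^{l+1}$ are uniform and $k$-wise independent.

Fix a set $A$ of $t\le k$ strings and one layout. Reveal the values one at a time, and call a string a *hit* if its row or column is already occupied. The conditional probability of a hit is at most $2k/K\le2^{-12}$.

A string that is not isolated is a hit, or is the first occupant of the row or column of a hit. So if fewer than half are isolated, there are more than $t/6$ hits. This has probability at most $2^t2^{-12t/6}=2^{-t}$. The $R$ layouts are independent on $A$. Hence property 1 fails with probability at most $\sum_{t\ge1}S^t2^{-tR}=1/3$.

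At the last step, each map covered by property 2 has at least $2^{13}S$ possible values. Since $R\le k$, the probability that some $R$ addresses share a value is at most
$$2R\,S^R(2^{13}S)^{-(R-1)}<1/3.$$
So a choice with properties 1 and 2 exists.

Finally, (4.2) is evaluated by $\tilde O(1)$ readings from fixed arrays of length $K$, and by Boolean operations within each request. This proves property 3. ∎

**Lemma 4.4.** *Let $B\le 4S$ be a power of four and let $D_\alpha:[B]\to\{0,1\}$ for $\alpha\in[K]$. There is a network with inputs $\gamma_\alpha\in\mathbb I^{\log_2B}$ whose output number $\alpha$ is $D_\alpha(\gamma_\alpha)$ whenever $\gamma_\alpha$ is Boolean. After a light first stage, it can be taken to be either*

- *(a) $K$ disjoint networks of constant width and depth $O(\sqrt B)$, or*
- *(b) one network of width $O(K)$ and depth $O(K+\sqrt{B/K})$.*

**Proof.** For (a), cut each table into $\sqrt B$ words of $\sqrt B$ bits, stored as integers. Fetch the required word by Lemma 4.1(2) and its required digit by Lemma 4.1(3).

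For (b), let $w\ge1$ be the least power of two with $w\ge\sqrt{B/K}$. Cut each table into words of $w$ bits, and arrange its words in $\lceil B/(wK^2)\rceil$ matrices of order $K$. The digits of $\gamma_\alpha$ specify a matrix, a row, a column and a digit position.

Process all the matrices one after another. For a matrix belonging to table $\alpha$, form the unit vector of the column specified by $\gamma_\alpha$ and apply the matrix to it. Multiply each entry of the result by the bit indicating that this matrix and this row are the specified ones. Add the products to an accumulator for $\alpha$.

Each matrix takes $O(1)$ layers of width $O(K)$, and there are at most $K+B/(wK)\le K+\sqrt{B/K}$ matrices. Finally, extract the $K$ digits in parallel, in depth $O(w)$. In both constructions, output $\alpha$ depends only on $\gamma_\alpha$. ∎

The next lemma is the main step for the uniform norm.

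**Lemma 4.5.** *For every $T:\{0,1\}^h\to\{0,1\}$ there is a network on $(\mathbb I^h)^k$ whose $j$-th output is $T(a_j)$ whenever its $j$-th input $a_j$ is Boolean, regardless of the other inputs. It has width $\tilde O(k)$ and can be taken in either of two forms:*

- *(a) it has $\tilde O(1)$ stages, each of which is light or is a disjoint union of networks of constant width and depth $O(1+\sqrt{S/k})$;*
- *(b) it has depth $\tilde O(k+\sqrt S/k)$.*

**Proof.** Let $B\ge1$ be the least power of four with $kB\ge S$, and take the layouts of Lemma 4.3. For each layout, let $D_\alpha(\gamma)$ be the list of addresses $a$ with $T(a)=1$, $\alpha(a)=\alpha$ and $\gamma(a)=\gamma$. Such a list fits in $R(h+1)$ bits.

*Construction.* Initialize
$$\bar a_j=\big(\chi(2a_{ji}-\tfrac12)\big)_{i\le h},\qquad c_j=\sigma\big(1-4\max_i\min\{a_{ji},1-a_{ji}\}\big),\qquad y_j=0.$$
Call $j$ *valid* if initially $c_j>0$. In that case $\bar a_j$ is Boolean. If $a_j$ itself is Boolean, then $\bar a_j=a_j$ and $c_j=1$.

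Perform $t^*=R(\lfloor\log_2k\rfloor+1)$ rounds, using the layouts cyclically. Put $\theta_t=t/(2t^*)$. Round $t$ has four steps.

1. Request $j$ computes $(\alpha_j,\gamma_j)$ from $\bar a_j$ by Lemma 4.3(3), clipped to $[0,K-1]\times[0,B-1]$. It also computes $\phi_j=\chi(2t^*(c_j-\theta_{t-1}))$.
2. By (4.1), row $\alpha$ obtains
$$z_\alpha=\min\Big\{B-1,\ \min_j\{\gamma_j+B(1-\phi_j)+B|\alpha_j-\alpha|\}\Big\}. \tag{4.3}$$
3. Row $\alpha$ digitizes $z_\alpha+\frac12$ by Lemma 4.1(4) with $\eta=\frac14$. Parallel copies of Lemma 4.4, one for each bit of a list, then produce a vector $e_\alpha$, which we clip entrywise to $\mathbb I$. We have $e_\alpha=D_\alpha(\gamma)$ whenever $\gamma\in[B]$ and $|z_\alpha-\gamma|\le\frac14$.
4. Request $j$ reads $z_{\alpha_j}$ and $e_{\alpha_j}$, and puts $\delta_j=4|z_{\alpha_j}-\gamma_j|$. A Boolean circuit tests whether $\bar a_j$ is on the list $e_{\alpha_j}$. Let $\xi_j$ be its output, clipped to $\mathbb I$. Update
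$$y_j\leftarrow\max\{y_j,\xi_j-\delta_j\},\qquad c_j\leftarrow\min\{c_j,\delta_j\}.$$

The final outputs are $\chi(2y_j)$. An invalid request may read meaningless values in step 4. It still has $\delta_j\ge0$, so its $c_j$ and $\phi_j$ remain zero.

*No wrong answer is accepted.* Let $j$ be valid. If $\delta_j\le1$, then $\xi_j=T(\bar a_j)$. If $\delta_j>1$, then $\xi_j-\delta_j<0$. Thus at all times
$$0\le y_j\le T(\bar a_j). \tag{4.4}$$

*Every Boolean request is answered.* Let $A_t$ be the set of addresses $\bar a_j$ for which $c_j>\theta_t$ after round $t$. These sets consist of Boolean addresses, decrease with $t$, and satisfy $|A_0|\le k$. We claim that if the layout of round $t$ isolates $a$ in $A_{t-1}$, then $a\notin A_t$.

Suppose instead that some $j$ with $\bar a_j=a$ has $c_j>\theta_t$ after the round. The same inequality held before the round, so $\phi_j=1$. For $\alpha=\alpha(a)$, the term of $j$ in (4.3) is therefore $\gamma(a)$. Consider any other $j'$.

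- If $\phi_{j'}=0$, its term is at least $B$.
- If $\phi_{j'}>0$ and $\bar a_{j'}=a$, its term is at least $\gamma(a)$.
- If $\phi_{j'}>0$ and $\bar a_{j'}\ne a$, then $\bar a_{j'}\in A_{t-1}$. Isolation gives $|\alpha_{j'}-\alpha|\ge1$, so its term is at least $B$.

Hence $z_\alpha=\gamma(a)$ and $\delta_j=0$. The round sets $c_j=0$, a contradiction.

An isolated element remains isolated in every subset containing it. By the claim and Lemma 4.3(1), each cycle of $R$ rounds at least halves $|A_t|$. So $A_{t^*}$ is empty, and finally $c_j\le\frac12$ for all $j$.

If $a_j$ is Boolean, then $c_j$ started at 1, so some round had $\delta_j\le\frac12$. This gives $y_j\ge T(a_j)-\frac12$. Together with (4.4), it yields $\chi(2y_j)=T(a_j)$.

*Size.* Everything outside Lemma 4.4 is light, and only $\tilde O(k)$ values are carried past the networks of that lemma. Since $B\le4\max\{1,S/k\}$, its two forms give (a) and (b). ∎

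When all inputs are Boolean, the separate bit extractions can be merged. We use Chinese remaindering to operate on many residues at once, a device familiar from homomorphic encryption [22], and we decode with a remainder tree [23]. Chinese remaindering is also used in [24] to store tables in networks with nonstandard activations.

**Lemma 4.6.** *Let $w\le 2\sqrt S$ be a power of two and let $D:[K]^2\times[w]^2\to\{0,1\}$. Consider the following inputs, given in binary:*

- *$(\phi_\alpha,\beta_\alpha,u_\alpha)\in\{0,1\}\times[K]\times[w]$ for each $\alpha\in[K]$, where the $\beta_\alpha$ with $\phi_\alpha=1$ are distinct;*
- *$v_\beta\in[w]$ for each $\beta\in[K]$;*
- *$\tilde O(k)$ further bits.*

*There is a network that returns all its input bits, together with bits $(e_\beta)_{\beta\in[K]}$ satisfying*
$$e_{\beta_\alpha}=D(\alpha,\beta_\alpha,u_\alpha,v_{\beta_\alpha})\qquad\text{whenever }\phi_\alpha=1 .$$
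*Its size is $\tilde O(kw)$ as a DSCN and $\tilde O(kw+k^2)$ as a DFCN.*

**Proof.** A linear map packs the input bits into an integer, in the order in which they will be used. By Lemma 4.1(3), each bit can then be retrieved in $O(1)$ layers of constant width. A second copy of this integer is kept for the output.

Let $q_\beta$, $\beta\in[K]$, be the $w$-th powers of the first $K$ primes, and put $q=\prod_\beta q_\beta$. Then $q_\beta\ge2^w$ and $\log q_\beta=O(w\log K)$. By the Chinese remainder theorem, there are $C_{\alpha,u},E_{i,e}\in[q]$ such that, for every $\beta$,
$$C_{\alpha,u}\equiv\sum_{v\in[w]}2^vD(\alpha,\beta,u,v),\qquad E_{i,e}\equiv\mathbf 1[\text{digit }i\text{ of }\beta\text{ is }e]\pmod{q_\beta}.$$
Compute, one summand at a time,
$$Z=\sum_{\alpha\in[K]}\phi_\alpha C_{\alpha,u_\alpha}\prod_{i<\log_2K}E_{i,(\beta_\alpha)_i}.$$
The factor $C_{\alpha,u_\alpha}$ comes from Lemma 4.1(2). Each further multiplication has the form $y\mapsto E_{i,0}y+(E_{i,1}-E_{i,0})ey$ with a bit $e$, so it takes $O(1)$ layers. Thus $Z$ is obtained with constant width and depth $\tilde O(kw)$.

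Modulo $q_\beta$, only a summand with $\phi_\alpha=1$ and $\beta_\alpha=\beta$ can survive. Hence
$$Z\bmod q_\beta=\sum_{v\in[w]}2^vD(\alpha,\beta,u_\alpha,v)$$
if such an $\alpha$ exists, and the remainder is zero otherwise.

Since $\log(Z+1)=\tilde O(kw)$, Lemma 4.1(3) gives $Z\bmod q$ in depth $\tilde O(kw)$. Place the $q_\beta$ at the leaves of a complete binary tree, and label each node by the product of its leaves. Traverse the tree depth first, keeping the remainders of $Z$ along the current path from the root. This needs width $O(\log K)$. Passing from a node with $t$ leaves to a child takes depth $O(tw\log K)$, so the traversal takes depth $O(Kw\log^2K)$. At leaf $\beta$, extract digit $v_\beta$ of the remainder and append it to the output integer.

It remains to unpack an integer of $t=\tilde O(k)$ bits, where we may take $t$ to be a power of two. At stage $i$ there are $2^i$ integers of $t/2^i$ bits. Split each into two halves by Lemma 4.1(3), in parallel. The stage has width $O(2^i)$ and depth $O(t/2^i)$. Its size is $O(t)$ as a DSCN and $O(2^it)$ as a DFCN. The totals over all stages are $O(t\log t)$ and $O(t^2)$. ∎

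**Lemma 4.7.** *For every $T:\{0,1\}^h\to\{0,1\}$, some network maps each Boolean input $(a_1,\dots,a_k)$ to $(T(a_j))_{j\le k}$. Its size is $\tilde O(\sqrt S+k)$ as a DSCN and $\tilde O(\sqrt S+k^2)$ as a DFCN.*

**Proof.** Let $w\ge1$ be the least power of two with $kw\ge\sqrt S$. Apply Lemma 4.3 with $B=w^2$, and write $\gamma=(u,v)\in[w]^2$. In each layout, let cell $(\alpha,\beta,u,v)$ hold the list of its addresses $a$ with $T(a)=1$. This takes at most $R(h+1)$ bits.

Initially all requests are active. Use the layouts cyclically for $R(\lfloor\log_2k\rfloor+1)$ rounds. In each round, the active requests write their addresses to their rows and columns, and read back the minima. A request *wins* if it is active and its address is the minimum in both its row and its column. Distinct winning addresses have distinct rows and distinct columns.

The winners write $(\beta,u)$ to their rows and $v$ to their columns. Set $\phi_\alpha=1$ exactly for the rows with a winner, and set unused data to zero. Apply Lemma 4.6 once for each bit position of the lists, passing all other data through it. Each winner then reads its list from its column, records $T(a_j)$ and becomes inactive.

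All requests with an isolated active address win. So each cycle at least halves the number of active addresses, and none remains at the end. The network consists of $\tilde O(1)$ light stages and $\tilde O(1)$ applications of Lemma 4.6, with $kw\le2(k+\sqrt S)$. ∎

The last preliminary is the layerwise counting argument of [8], which also allows shared parameters.

**Lemma 4.8.** *Fix an architecture of depth $L$ with $U$ neurons, outputs included. Suppose that each weight and bias is zero or one of $W\ge1$ real variables. For fixed points $x^1,\dots,x^t$ and thresholds $\theta_1,\dots,\theta_t$, the array of signs of $\Psi_j(x^i)-\theta_i$ takes at most $(8eLUt)^{WL}$ values.*

**Proof.** By Warren's bound in the form given in [25], $t'\ge W$ polynomials of degree at most $L$ in $W$ variables have at most $(8eLt'/W)^W$ sign vectors in $\{-,0,+\}^{t'}$. Repeating each polynomial $W$ times gives the bound $(8eLt')^W$ for all $t'\geq1$.

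Once the signs in the preceding layers are fixed, the pre-activations of the next layer at the $t$ points are at most $Ut$ polynomials of degree at most $L$. Multiplying the bounds over the layers proves the lemma. ∎

**Proof of Theorem 2.1.** Constants depend only on $p,s,r,c_0,M$.

*Step 1: a table for $g$.* Split $\mathbb I^p$ into $S=2^h\asymp N$ equal dyadic cubes, so that on each cube a Taylor polynomial approximates $g$ within $\varepsilon/8$. In coordinates that rescale the cube to $\mathbb I^p$, this polynomial is bounded by $M+1$. Its coefficients are therefore bounded by a constant. Rounding them to $O(\log N)$ bits adds an error of at most $\varepsilon/8$. We obtain $O(\log N)$ tables of $S$ bits.

For $\zeta\in[2^b]^p$, let $G(\zeta)$ be the value at $2^{-b}\zeta$ of the rounded polynomial addressed by the leading digits of $\zeta$. The functions in $Lip_M^{(r,c_0)}$ are uniformly Hölder of order $\min\{r,1\}$. So a suitable $b=O(\log N)$ gives
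$$|G(\zeta)-g(y)|\le\varepsilon/2\qquad\text{whenever }\max_i|y_i-2^{-b}\zeta_i|\le2^{1-b}. \tag{4.5}$$
A Boolean circuit of size $\tilde O(1)$ computes the digits of $G(\zeta)$ from $\zeta$ and the table entries. An affine map converts them to a real number, which we truncate to $[-M,M]$.

For a shift $\theta\in[0,1)$, put $t_i=(2^b-1)y_i+\theta$ and $\zeta_i=\lfloor t_i\rfloor$. This $\zeta$ satisfies the condition in (4.5). By Lemma 4.1(4), it is computed correctly whenever
$$\Delta_\theta(y):=\min_i\operatorname{dist}(t_i,\mathbb Z)\ge\eta .$$

*Step 2: uniform approximation on $k$ patches.* We combine shifted grids, as is customary for uniform bounds (see [6]). Take $\eta=1/(4p+4)$ and the shifts $\theta=\nu/(p+1)$, $0\le\nu\le p$. For each shift, apply Step 1 to the $k$ patches and read the tables by Lemma 4.5. Each patch $y$ receives a value $G_\theta\in[-M,M]$. If $\Delta_\theta(y)\ge\eta$, this value is within $\varepsilon/2$ of $g(y)$, whatever the other patches are. Output
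$$\max_\theta\big\{G_\theta-2M\sigma\big(2-\Delta_\theta(y)/\eta\big)\big\}. \tag{4.6}$$

A term with $\Delta_\theta<\eta$ is at most $-M$, and every other term is at most $g(y)+\varepsilon/2$. For each coordinate $i$, at most one shift gives $\operatorname{dist}(t_i,\mathbb Z)<2\eta$. Hence some shift has $\Delta_\theta\ge2\eta$, and its term is at least $g(y)-\varepsilon/2$. So (4.6) is within $\varepsilon/2$ of $g(y)$ for all inputs. The whole network still has form (a) or (b) of Lemma 4.5.

*Step 3: the four structures.* For a DSCN, use form (a) with $k=d$. For a DFCN, use form (b) with $k=d$.

For a DCNN, collect $P_jx$ at position $j$ by $p-1$ shifts. Then apply the network for one patch at every position.

For a DLCN, collect the patches in the same way. Given $1\le k\le d$, divide the positions into intervals of lengths between $k$ and $2k$. Run form (a) separately on each interval, with $\tilde O(1)$ channels. Each constant-width component stays at one position.

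It remains to implement the $\tilde O(1)$ layers of the light stages. Any such layer takes $O(k)$ local layers. One copy of its input moves left and another moves right. Each position accumulates the passing values with its own weights, and applies $\sigma$ at the end. Padding then gives all intervals the same depth and numbers of channels.

Up to logarithmic factors, we obtain

$$\begin{array}{lll}
&\text{depth}&\text{size}\\
\text{DCNN}&\sqrt N&\sqrt N\\
\text{DLCN}&k+\sqrt{N/k}&d\,(k+\sqrt{N/k})\\
\text{DSCN}&1+\sqrt{N/d}&d\,(1+\sqrt{N/d})\\
\text{DFCN}&d+\sqrt N/d&d^2(d+\sqrt N/d).
\end{array}\tag{4.7}$$

The choice $k=\min\{d,\lceil N^{1/3}\rceil\}$ proves all the uniform upper bounds. Since $\|\cdot\|_2\le\|\cdot\|_\infty$, it also proves the first two mean-square upper bounds.

*Step 4: the remaining mean-square upper bounds.* Use Step 1 with the single shift $\theta=\frac12$, and read the tables by Lemma 4.7 with $k=d$. For $\eta<\frac12$, the padded zeros are digitized correctly. Outside a set of measure at most $2d\eta$, so are all coordinates of $x$. Hence
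$$\|F_g-\Psi\|_2^2\le\varepsilon^2/4+8M^2d\eta.$$
This is at most $\varepsilon^2$ for small $\eta$, and the size does not depend on $\eta$. In Steps 1–4, only the values of the weights depend on $g$.

*Step 5: a hard family.* Fix a smooth $\varphi:\mathbb R^p\to\mathbb I$ that is supported in $(0,1)^p$ and equals 1 on $[\frac14,\frac34]^p$. Put $\kappa=\frac12\min\{c_0,M\}$, $\lambda=4\sqrt{p2^p}$ and $Q=\lfloor c\,\varepsilon^{-1/r}\rfloor$. Define
$$g_\omega(y)=\kappa y_p+\lambda\varepsilon\sum_{\iota\in[Q]^p}\omega_\iota\varphi(Qy-\iota),\qquad \omega_\iota\in\{-1,1\}.$$
For small $c$ and $\varepsilon_0$, all $g_\omega$ belong to $Lip_M^{(r,c_0)}$, we have $N':=Q^p\asymp N$, and $(\lambda+1)\varepsilon<\kappa/5$.

Let $\Psi_\omega$ have size at most $n$ and approximate $F_{g_\omega}$ within $\varepsilon$. We may assume $n\le d^2N$, since otherwise the lower bounds hold. In the norm under consideration,
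$$\|\Psi_\omega-\kappa\,\mathrm{id}\|<\kappa/5. \tag{4.8}$$

If the range of $\Psi_\omega$ lies in an affine subspace of dimension $t$, then $\|\Psi_\omega-\kappa\,\mathrm{id}\|_2^2\ge\kappa^2(d-t)/(12d)$. So (4.8) forces $t>d/2$. Consequently no weight matrix vanishes, and the last one has rank greater than $d/2$. In both norms, the depth is therefore at most $n$, and
$$n\ge d/2\ \text{ for DSCNs},\qquad n\ge d^2/2\ \text{ for DFCNs}. \tag{4.9}$$

In the uniform norm, every weight matrix has rank at least $d$. Otherwise $\Psi_\omega$ factors through a continuous map into $\mathbb R^{d-1}$. The Borsuk–Ulam theorem then gives $x\in\partial\mathbb I^d$ with $\Psi_\omega(x)=\Psi_\omega(\mathbf 1-x)$. These two points differ by 1 in some coordinate, contradicting (4.8). Thus, in the uniform norm,
$$\text{depth}\le n/d\ \text{ for DSCNs},\qquad \text{depth}\le n/d^2\ \text{ for DFCNs}. \tag{4.10}$$

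*Step 6: counting.* Choose uniformly and independently a position $j\in\{p,\dots,d\}$, a point $\xi\in[\frac14,\frac34]^p$, and the $d-p$ coordinates outside patch $j$. Let $x^\iota$ have these outside coordinates and satisfy $P_jx^\iota=(\iota+\xi)/Q$. Then $F_{g_\omega}(x^\iota)_j-\kappa x_j^\iota=\lambda\varepsilon\omega_\iota$.

Let $\hat\omega_\iota$ be the sign of $\Psi_\omega(x^\iota)_j-\kappa x_j^\iota$, with zero counted as positive. For fixed $j$ and uniform $\iota$, the point $x^\iota$ has density at most $2^p$. Also $d/(d-p+1)\le p$. Markov's inequality gives
$$\mathbb P(\hat\omega_\iota\ne\omega_\iota)\le p2^p/\lambda^2=1/16 .$$
Averaging over $\omega$, we can fix $j$ and the points $x^\iota$ so that at least half of all $\omega$ differ from $\hat\omega$ in at most $N'/8$ places. A Hamming ball of this radius has at most $2^{0.55N'}$ elements. So there are at least $2^{0.45N'-1}$ distinct vectors $\hat\omega$.

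Let $L$ bound the depths of the networks, and let $W$ bound the number of parameters that can affect output $j$. For DCNNs, DSCNs and DFCNs, take $W=n$. For DLCNs, put $n_0=\lfloor n/d\rfloor$. By locality we may take
$$L=n_0,\qquad W=n_0\min\{d,2sn_0+1\}.$$

In a DSCN, delete the hidden neurons with no outgoing weight, so that at most $n$ remain. In every case there are then at most $(2dn)^{CW}$ architectures, each with at most $2dn$ neurons. Apply Lemma 4.8 to the subnetworks feeding output $j$ and take logarithms. This gives
$$N\le C\,WL\log(dN). \tag{4.11}$$

Put $N_*=N/(C\log(dN))$. The lower bounds now follow in three cases.

- With $W=L=n$, (4.11) gives $n\ge\sqrt{N_*}$ for DCNNs, DSCNs and DFCNs in both norms.
- In the uniform norm, (4.10) improves this to $n\ge\sqrt{dN_*}$ for DSCNs and $n\ge d\sqrt{N_*}$ for DFCNs.
- For DLCNs, (4.11) gives both $dn_0^2\ge N_*$ and $(2s+1)n_0^3\ge N_*$, while $n\ge dn_0$.

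Together with (4.9), these are all the lower bounds in (2.1). ∎

For Theorem 3.1 we use the following oracle inequality [26, Theorem 11.5].

**Lemma 4.9.** *Suppose that $|y|\le M$, $m\ge2$, and the subgraphs of the functions in $\mathcal H$ have VC-dimension at most $V$, where $V\ge1$. Then*
$$\mathbb E\|\pi_Mf_D-f_\rho\|_\rho^2\le C_M\frac{V\log m}{m}+2\inf_{f\in\mathcal H}\|f-f_\rho\|_\rho^2 .$$

**Proof of Theorem 3.1.** Put $\varepsilon=\min\{\varepsilon_0,m^{-r/(2r+p)}\}$, so that $N\asymp m^{p/(2r+p)}$. Take the architectures in (4.7), now with $k=d$ for the DLCN. Pad the DFCN to constant width $\tilde O(d)$. Taking the maximum of the coordinates does not increase the uniform error. Hence the infimum in Lemma 4.9 is at most $\varepsilon^2$ for every $\rho\in\mathcal M$.

Let $W$, $L$ and $U$ be the size, depth and number of neurons. The sign of $\max_j\Psi_j(x)-\theta$ is determined by the signs of the numbers $\Psi_j(x)-\theta$. So if $V$ points are shattered, Lemma 4.8 gives $2^V\le(8eLUV)^{WL}$. It follows that $V=\tilde O(WL)$.

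By (4.7), $WL=\tilde O(N+d^\tau)$ in each of the four cases. Since $N/m\asymp m^{-2r/(2r+p)}$, Lemma 4.9 completes the proof. ∎

**Proof of Corollary 3.2.** The hypothesis gives $d^\tau/m\le m^{-2r/(2r+p)}$, so the upper bound follows from Theorem 3.1.

For the lower bound, let $x=(0,\dots,0,z)$ with $z$ uniform on $\mathbb I^p$. With $Q=\lceil m^{1/(2r+p)}\rceil$ and a small constant $c$, take
$$g=cQ^{-r}\sum_{\iota\in[Q]^p}\omega_\iota\varphi(Q\,\cdot-\iota),\qquad\omega_\iota\in\{0,1\}.$$
Each such $g$ lies in $Lip_M^{(r,c_0)}$, takes values in $[0,M/2]$, and vanishes on $\partial\mathbb I^p$. For $j<d$ the first coordinate of $P_jx$ is zero, so $\max_jg(P_jx)=g(z)$.

Let $y\in\{-M,M\}$ have conditional mean $g(z)$. Changing one $\omega_\iota$ changes $f_\rho$ on one cube, by a function of squared norm of order $Q^{-2r-p}$. The two sample distributions have Kullback–Leibler divergence $O(mQ^{-2r-p})=O(1)$. Assouad's lemma [27, Theorem 2.12] therefore bounds the minimax risk below by a constant multiple of $Q^pQ^{-2r-p}\asymp m^{-2r/(2r+p)}$. ∎
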